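# Market isomorphisms for addictive habit formation in incomplete semimartingale markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isomorphism of Schroder and Skiadas removes a linear consumption habit by changing the market. We determine how much of the habit can be removed in this way in an incomplete semimartingale market. We assume an equivalent local martingale measure, pathwise integrable habit coefficients and a finite superhedging price for the habit annuity. For zero initial habit, the set of financeable net consumption plans contains a largest habit-free budget set, which we identify. The multiplicative distance from the net plans to the habit-free budget sets lies between $1+\varepsilon$ and $1/(1-\varepsilon)$, where $\varepsilon$ is a relative price spread, and both bounds are sharp. We classify the models that have the same net plans, with a stability estimate. If the habit intensity is positive and the annuity is nowhere replicable, the net plans in a given market determine both habit coefficients. Finally, for any initial habit and any wealth above the subsistence level, we characterize when an isomorphism onto a habit-free market exists. The optimal plans of two logarithmic investors with different discount rates suffice to decide this.

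## 1. Introduction

An investor with an addictive linear habit draws utility from the part of her consumption that exceeds her standard of living. Write $c\ge0$ for this *net* consumption and $Z$ for the standard of living. She buys goods at the rate $c+Z$, and

$$dZ_t=\big(\delta_t(c_t+Z_t)-\alpha_tZ_t\big)\,dt,\qquad Z_0=z. \tag{1.1}$$

Constantinides [3] used such preferences to address the equity premium. For complete markets, see Detemple and Zapatero [5], Munk [12] and Englezos and Karatzas [6]. Schroder and Skiadas [14] explained why the solutions resemble Merton's: the net plans that the investor can finance are exactly the plans that an investor without a habit can finance in a modified market.

Incomplete markets were treated by Muraviev [13] in discrete time and by Yu [15] for general semimartingales and optional $\alpha,\delta$. Yu describes the financeable net plans through the processes

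$$\Gamma^Q_t=Y^Q_t+\delta_t\,\mathbb E\Big[\int_t^Te^{\int_t^s(\delta_v-\alpha_v)dv}\,Y^Q_s\,ds\,\Big|\,\mathcal F_t\Big], \tag{1.2}$$

where $Y^Q$ is the density process of a martingale measure $Q$. He assumes that the annuity $\int_0^Te^{\int_0^t(\delta_v-\alpha_v)dv}dt$ is not replicable, and notes that the isomorphism may then be lost [15, Remark 4]. In [16] he obtains isomorphisms under transaction costs for special coefficients. To our knowledge, only sufficient conditions for an isomorphism have been established.

We ask: **how much of the habit is recorded in the set of financeable net plans?** The answer governs which problems can be transformed into each other for all preferences over net consumption at once.

The mechanism is a refund. Each unit of net consumption commits the investor to future purchases, which she must superhedge. When the worst case does not occur, the hedge releases money. She can therefore exhaust her budget and later consume again. We derive four results from this observation.

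1. For zero initial habit, giving up the refunds produces the largest habit-free budget set inside the set of net plans. Their size controls the distance to all habit-free markets, with sharp bounds (Theorem 4.1).
2. Models with the same net plans can be written on the same traded assets. For models on the same assets with bounded annuity coupons, the net plans agree exactly when $\Gamma^Q=\Gamma'^Q$ for *each* $Q$. Theorem 4.2 proves this in a stable form and extends it to unbounded coupons.
3. If $\delta>0$ and the annuity is nowhere replicable, the net plans in a given market determine both $\alpha$ and $\delta$ (Theorem 4.3). With continuous deterministic coefficients they do not restrict $\alpha$ at all.
4. Theorem 4.4 characterizes when the habit can be removed. If it cannot, then no habit-free market reproduces even the optimal plans of two logarithmic investors with different discount rates.

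The main difficulty lies in the second result. Duality shows only that the families $\{\Gamma^Q\}$ and $\{\Gamma'^Q\}$ have the same closed convex solid hull, which does not match their individual members. We recover the members from plans that spend everything in a short interval and then consume the refunds. Since the coefficients are merely optional, these plans have to be averaged by randomized stopping.

Two ingredients are borrowed. The construction of an isomorphism from a replicable annuity is due to [14]. Writing a consumption plan as a wealth process times a consumption clock is a known device, developed in general by Kardaras [9].

Section 2 sets up the model and Section 3 describes the budget constraint in terms of refunds. Section 4 states the main results and gives examples. The proofs are in Section 5.

## 2. Market model

### 2.1. The financial market

Fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Let $\mathbb L^0_+$ be the set of nonnegative optional processes, with convergence in the measure $\overline{\mathbb P}=dt\otimes d\mathbb P$. Relations between its elements hold $\overline{\mathbb P}$-a.e. We write $\int g$ for $\int_0^Tg_t\,dt$, and $\langle g,h\rangle=\mathbb E\int gh$. Integrals without a differential are with respect to time.

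For a finite-dimensional semimartingale $S$, let $\mathcal X(x)$ be the set of nonnegative processes $x+H\cdot S$. Let $\mathcal M$ be the set of probabilities $Q\sim\mathbb P$ under which every $X\in\mathcal X(1)$ is a local martingale. Every $S$ considered below is assumed to satisfy $\mathcal M\ne\varnothing$. For a random variable $\xi\ge0$, put

$$\rho(\xi)=\sup_{Q\in\mathcal M}\mathbb E^Q[\xi].$$

We use three standard facts.

**(F1)** The set $\mathcal M$ is convex and stable under pasting. That is, for $Q,R\in\mathcal M$ and a stopping time $\tau\le T$, the measure $Q\otimes_\tau R$ with density $Y^Q_\tau Y^R_T/Y^R_\tau$ belongs to $\mathcal M$.

**(F2)** If $\xi\ge0$ and $\rho(\xi)<\infty$, then $\operatorname{ess\,sup}_Q\mathbb E^Q[\xi|\mathcal F_t]$ has a càdlàg version, which is a supermartingale under every $Q\in\mathcal M$. It equals $X-K$, where $X\in\mathcal X(\rho(\xi))$ and $K$ is adapted, càdlàg and nondecreasing with $K_0=0$. See [7, 10, 11].

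**(F3)** There is a strictly positive $\widehat X\in\mathcal X(1)$ such that $X/\widehat X$ is a $\mathbb P$-supermartingale for every $X\in\mathcal X(1)$. See [1, 8].

A *market* is a pair $(S,\pi)$, where the strictly positive optional process $\pi$ is the price of the consumption good in units of the numéraire. In [15], $\pi=1$. A general $\pi$ is needed because the transformation of [14] changes real returns.

**Definition 2.1.** A subset of $\mathbb L^0_+$ is *habit-free* if, for some market $(S,\pi)$, it equals

$$\mathcal B(S,\pi)=\Big\{c\in\mathbb L^0_+:\ \rho\Big(\int\pi c\Big)\le1\Big\}.$$

Positive multiples of habit-free sets are habit-free.

### 2.2. Habit formation

A *model* is a quadruple $\mathbf m=(S,\pi,\alpha,\delta)$, where $(S,\pi)$ is a market and $\alpha,\delta\in\mathbb L^0_+$. Define

$$w_t=e^{\int_0^t(\delta-\alpha)},\qquad b=\frac\delta w,\qquad \mathcal E=\int\pi w.$$

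We call $\mathcal E$ the *annuity* and $\pi w$ its *coupon*. The following is required of every model.

**Assumption 2.1.** We have $\int(\alpha+\delta)<\infty$ a.s. and $\rho(\mathcal E)<\infty$.

For $\pi=1$, the second condition is (3.4) of [15]. Given $z\ge0$ and a net plan $c\in\mathbb L^0_+$, the solution of (1.1) is

$$Z=wB,\qquad B_t=z+\int_0^tbc.$$

The financeable net plans form the set

$$\mathcal A(x,z)=\Big\{c\in\mathbb L^0_+:\ \rho\Big(\int\pi(c+Z)\Big)\le x\Big\}.$$

For $\pi=1$ this is the auxiliary set $\overline{\mathcal A}(x,z)$ of [15]. We write $\mathcal A=\mathcal A(1,0)$, so that $\mathcal A(x,0)=x\mathcal A$. Objects attached to a second model $\mathbf m'$ carry a prime.

**Definition 2.2.** The models $\mathbf m$ and $\mathbf m'$ are *isomorphic* if $\mathcal A=\mathcal A'$.

## 3. A characterization of financeable plans by refunds

### 3.1. The prices of net consumption

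Let $V_t=\operatorname{ess\,sup}_Q\mathbb E^Q[\mathcal E|\mathcal F_t]$, and choose $K$ as in (F2), so that $V+K\in\mathcal X(V_0)$. Taking càdlàg versions, put

$$P_t=V_t-\int_0^t\pi w,\qquad P^Q_t=\mathbb E^Q\Big[\int_t^T\pi w\,\Big|\,\mathcal F_t\Big],\qquad \kappa^Q_t=\mathbb E^Q[K_{T-}-K_t\,|\,\mathcal F_t].$$

The last process is defined for $t<T$. It is the value under $Q$ of the money that the superhedge will release before the horizon. Define

$$G=\pi+bP,\qquad G^Q=G-b\kappa^Q,\qquad \Gamma^Q=Y^Q(\pi+bP^Q). \tag{3.1}$$

Thus $G$ is the superhedging price of one unit of net consumption, and $G^Q$ is that price less the expected refund. For $\pi=1$, $\Gamma^Q$ is the process (1.2).

**Lemma 3.1.**

(i) The process $\kappa^Q$ does not depend on the choice of $K$, and $0\le\kappa^Q\le P-P^Q$. In particular,

$$\pi+bP^Q\le G^Q\le G,\qquad \operatorname*{ess\,inf}_{Q\in\mathcal M}\kappa^Q_t=0.$$

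(ii) If $\pi w$ is bounded, then $\kappa^Q=P-P^Q$ and $Y^QG^Q=\Gamma^Q$.

(iii) Almost every path of $b/G$ is bounded on $[0,t]$ for each $t<T$.

*Proof.* (i) The process $V+K$ is a $Q$-supermartingale with terminal value $\mathcal E+K_T$. This gives $\mathbb E^Q[K_T]\le V_0$ and the upper bound. Two choices of $K$ differ by a $Q$-local martingale of integrable variation, which is a martingale.

(ii) Here $V$ is bounded, so $V+K$ is a $Q$-martingale. Since $P_{T-}=0$, the process $V$ does not jump at $T$. Hence $\Delta K_T\ge0$ has mean zero, and the bound in (i) is an equality.

(iii) We have $b/G\le1/P\le1/P^Q$. The supermartingale $P^Q$ is strictly positive on $[0,T)$, so its paths are bounded away from zero on $[0,t]$. ∎

### 3.2. The budget constraint

For a plan $c$, define

$$C_t=\int_0^tGc,\qquad L_t=\int_0^t\pi(c+Z)+B_tP_t,$$

with the convention $\infty\cdot0=0$. Then $c\in\mathcal A(x,z)$ means $\rho(L_T)\le x$. Tonelli's theorem gives

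$$L_t=zV_t+\int_0^tc_s\big(G_s+b_s(V_t-V_s)\big)\,ds, \tag{3.2}$$

where the bracket is at least $\pi_s$. It also gives

$$\mathbb E^Q[L_T|\mathcal F_t]=\int_0^t\pi(c+Z)+B_tP^Q_t+\mathbb E^Q\Big[\int_t^T(\pi+bP^Q)c\,\Big|\,\mathcal F_t\Big]. \tag{3.3}$$

At $t=0$ this is the identity $\mathbb E^Q[L_T]=zP^Q_0+\langle c,\Gamma^Q\rangle$ of [15, Proposition 3.1].

Call $c$ *locally integrable* if $C_t<\infty$ a.s. for all $t<T$. Every financeable plan has this property, because $L_T<\infty$ forces $\int\pi c<\infty$ and $B_t<\infty$ for $t<T$. For a locally integrable plan, $B$ is finite and continuous on $[0,T)$ by Lemma 3.1(iii). Integration by parts in (3.2) then yields

$$L_t=zV_0+C_t+\int_0^tB\,dV,\qquad t<T. \tag{3.4}$$

**Lemma 3.2.** Let $t\le T$. If $X\in\mathcal X(x)$ and $X_t\ge L_t$, then $X\ge L$ on $[0,t]$. Consequently, $\rho(L_\tau)\le x$ for every $c\in\mathcal A(x,z)$ and every stopping time $\tau\le T$.

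*Proof.* Since $B$ is nondecreasing, for $s<t$ we have

$$L_t\ge\int_0^s\pi(c+Z)+B_s\Big(V_t-\int_0^s\pi w\Big).$$

Condition on $\mathcal F_s$ under $Q$ to get $X_s\ge\int_0^s\pi(c+Z)+B_sP^Q_s$. Take the essential supremum over $Q$ and use right-continuity. The last assertion follows from (F2). ∎

Below, a *local martingale on $[0,T)$* is a process that is a local martingale on $[0,t]$ for every $t<T$, under every $Q\in\mathcal M$.

**Proposition 3.1.** A locally integrable plan belongs to $\mathcal A(x,z)$ if and only if there is a local martingale $M$ on $[0,T)$ with $M_0=x-zV_0$ and

$$C_t\le M_t+\int_0^tB\,dK,\qquad t<T. \tag{3.5}$$

*Proof.* Relate $M$ and $X$ by

$$X=M+zV_0+\int_0^\cdot B\,d(V+K). \tag{3.6}$$

By (3.4), inequality (3.5) says that $X\ge L$ on $[0,T)$. Necessity therefore follows from (F2) and Lemma 3.2. Conversely, $X\ge L$ makes $X$ a nonnegative local martingale. Hence $\mathbb E^Q\int_0^t\pi(c+Z)\le x$ for all $t<T$, and we let $t\uparrow T$. ∎

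The integral in (3.5) is the refund.

**Lemma 3.3.** Let $t<T$, let $B_t$ be bounded, and let $\xi\ge0$ be $\mathcal F_t$-measurable. If $\rho(L_t+\xi)\le x$, then

$$\mathbb E^Q[C_t+\xi]\le x-zV_0+\mathbb E^Q\int_0^tB\,dK\qquad\text{for all }Q\in\mathcal M.$$

*Proof.* Choose $X\in\mathcal X(x)$ with $X_t\ge L_t+\xi$, and define $M$ on $[0,t]$ by (3.6). Lemma 3.2 gives $M\ge-\|B_t\|_\infty K_T$. This lower bound is $Q$-integrable, so $M$ is a $Q$-supermartingale. Finally, $M_t\ge C_t+\xi-\int_0^tB\,dK$. ∎

By Tonelli's theorem,

$$\mathbb E^Q\int_{(0,T)}B\,dK=z\kappa^Q_0+\mathbb E^Q\int b\kappa^Qc. \tag{3.7}$$

**Proposition 3.2.** For $z\ge0$,

$$\mathcal A(x,z)=\Big\{c\in\mathbb L^0_+:\ \mathbb E^Q\int G^Qc\le x-z(V_0-\kappa^Q_0)\ \text{ for all }Q\in\mathcal M\Big\}.$$

*Proof.* The inclusion $\supseteq$ follows from (3.3) and Lemma 3.1(i). For the converse, monotone convergence allows us to assume that $(b+G)c$ is bounded. Apply Lemmas 3.2 and 3.3 with $\xi=0$, let $t\uparrow T$, and use (3.7). ∎

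Put $\mathcal B^*=\mathcal B(S,G)$. Proposition 3.2 shows that

$$(x-zV_0)\,\mathcal B^*\subseteq\mathcal A(x,z),\qquad x>zV_0. \tag{3.8}$$

## 4. The isomorphism problem and main results

### 4.1. Distance and classification

Define the *relative spread* and the *distance to the habit-free sets* by

$$\varepsilon=\sup_{Q\in\mathcal M}\Big\|1-\frac{G^Q}G\Big\|_{L^\infty(\overline{\mathbb P})}\in[0,1],$$

$$\lambda_*=\inf\{\lambda\ge1:\ \mathcal B\subseteq\mathcal A\subseteq\lambda\mathcal B\text{ for some habit-free }\mathcal B\}.$$

The infimum runs over all markets on the given filtered space, whatever their assets.

**Theorem 4.1.** *Under Assumption 2.1:*

(i) *$\mathcal B^*$ is the largest habit-free subset of $\mathcal A$.*

(ii) *With $1/0=\infty$,*

$$1+\varepsilon\le\lambda_*\le\frac1{1-\varepsilon}.$$

Examples 4.1 and 4.2 show that both bounds are sharp.

**Theorem 4.2.** *Let $\mathbf m$ and $\mathbf m'$ satisfy Assumption 2.1.*

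(i) *If they are isomorphic, then $\mathcal B(S',\pi')=\mathcal B(S,\pi'G/G')$. Hence $(S,\pi'G/G',\alpha',\delta')$ is a model on the assets $S$ with the same sets $\mathcal A'(x,z)$ as $\mathbf m'$.*

(ii) *If $S'=S$ and $\mathcal A'\subseteq\mathcal A\subseteq\lambda\mathcal A'$ for some $\lambda\ge1$, then*

$$G\le G'\le\lambda G,\qquad |G^Q-G'^Q|\le(\lambda-1)G\quad\text{for every }Q\in\mathcal M.$$

(iii) *If $S'=S$, the models are isomorphic if and only if $G^Q=G'^Q$ for every $Q\in\mathcal M$. When both coupons are bounded, this says that $\Gamma^Q=\Gamma'^Q$ for every $Q\in\mathcal M$.*

Call the annuity *nowhere replicable* if $\kappa^Q_t>0$ a.s. for every $t<T$. This condition does not depend on $Q$. For a bounded coupon it reads $P^Q_t<P_t$.

**Theorem 4.3.** *Let $\mathbf m$ and $\mathbf m'$ satisfy Assumption 2.1, with $S'=S$. Suppose that $\delta>0$ and that the annuity of $\mathbf m$ is nowhere replicable.*

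(i) *The models are isomorphic if and only if $G=G'$ and there is a constant $k>0$ such that $b'=kb$ and $V-kV'$ is a local martingale on $[0,T)$. In that case, for all $z\ge0$,*

$$\mathcal A(x,z)=\mathcal A'\big(x-z(V_0-kV'_0),\,kz\big).$$

(ii) *If also $\pi'=\pi$, the models are isomorphic if and only if $\alpha'=\alpha$ and $\delta'=\delta$.*

**Remark 1.** The hypotheses hold in the following model. Let $S$ be a geometric Brownian motion, $\pi=1$ and $\delta>0$ constant. Let $\alpha$ be a bounded, positive, strictly increasing function of an independent Brownian motion. Adding a negative drift to the latter stays within $\mathcal M$ and strictly increases $P^Q_t$.

**Remark 2.** Part (ii) fails for deterministic coefficients. Let $\pi=1$, and let $\alpha,\delta,\alpha'$ be any continuous nonnegative functions. Put

$$p(t)=\int_t^Te^{-\int_t^s\alpha'}G_s\,ds,\qquad \delta'=\frac{G-1}p.$$

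Then $\delta'$ is bounded and $\dot p=(\alpha'-\delta')p-1$. Hence $p=P'/w'$ and $G'=G$, and the two models are isomorphic.

### 4.2. When the habit can be removed

Fix $z\ge0$ and $x>zV_0$. The first time at which a habit can be present is

$$\sigma=\inf\Big\{t:\ z+\int_0^t\delta>0\Big\}\wedge T.$$

Let $\phi_1,\phi_2$ be continuous, strictly positive probability densities on $[0,T]$, with $\phi_1/\phi_2$ strictly decreasing. Normalized exponential discount factors with different rates are an example. Put $\phi_0=(\phi_1+\phi_2)/2$.

By (3.3) and (3.8), the set $\mathcal A(x,z)$ is convex, closed and bounded in measure, and it contains a strictly positive plan. By [9, Theorem 1.1(4)], any such set contains a unique strictly positive plan $c^i$ with

$$\langle c,\phi_i/c^i\rangle\le1\qquad\text{for every }c\text{ in the set}. \tag{4.1}$$

We call $c^i$ the *$\phi_i$-optimal plan*. Let $u_i=\sup_c\mathbb E\int\phi_i\log c$, where an expectation with nonintegrable negative part is $-\infty$. When $u_i$ is finite, it is attained at $c^i$, since $\log c\le\log c^i+c/c^i-1$.

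A *change of units* is a map $c_t(\omega)\mapsto\psi(t,\omega,c_t(\omega))$, where $\psi$ is optional in $(t,\omega)$ and is an increasing bijection of $[0,\infty)$ in its last argument. Such maps preserve time separability of preferences.

**Theorem 4.4.** *Under Assumption 2.1, for $z\ge0$ and $x>zV_0$, the following are equivalent.*

(a) *$K$ is a.s. constant on $[\sigma,T)$.*

(b) *$\mathcal A(x,z)=(x-zV_0)\mathcal B^*$.*

(c) *Some change of units maps $\mathcal A(x,z)$ onto a habit-free set.*

(d) *The plans $c^1,c^2$ are also the $\phi_1$- and $\phi_2$-optimal plans of a single habit-free set.*

(e) *$\phi_1/c^1=\phi_2/c^2$.*

*If $u_0,u_1,u_2$ are finite, these are also equivalent to:*

(f) *Some habit-free set, possibly on another filtered probability space, gives the same three values $u_0,u_1,u_2$.*

**Remark 3.** Suppose that $\pi=1$, that $w$ is bounded, and that $z>0$ or $\delta>0$. By Lemma 3.1(ii), condition (a) then says that $\mathbb E^Q[\mathcal E]$ does not depend on $Q$. In this case the isomorphism fails exactly when Assumption 4.1 of [15] holds.

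**Remark 4.** One investor never suffices in (d). If $S'$ is constant, $c^1$ is the $\phi_1$-optimal plan of $\mathcal B(S',\phi_1/c^1)$.

### 4.3. Examples

In the first two examples $S$ is constant, $\pi=1$ and $\delta>0$ is constant. Then $\rho$ is the essential supremum.

**Example 4.1 (the lower bound is attained).** Let $T=2$, and let the filtration be generated by a coin tossed at time 1. Put $\alpha=\delta+r$ on $[1,2]$ after heads, where $r>0$, and $\alpha=\delta$ otherwise. The process $K$ has a single jump, at time 1 on heads, of size $m=1-(1-e^{-r})/r$. On $[0,1)$ we have $b=\delta$ and $G_t=1+\delta(2-t)$. Thus $\varepsilon=\delta m/(1+\delta)$, which can be any number in $(0,1)$.

For $c\in\mathcal A$, Lemma 3.2 and (3.4) give $C\le1+\int_0^\cdot B\,dK$. Hence $C_1\le1$ and

$$C_T\le1+mB_1\le1+\varepsilon C_1\le1+\varepsilon.$$

Therefore $\lambda_*=1+\varepsilon$.

**Example 4.2 (the upper bound is approached).** Let the filtration be generated by an exponential time $\vartheta$, and let $0<r_0<r_1$. Put $\alpha=\delta+r_1$ before $\vartheta$ and $\alpha=\delta+r_0$ afterwards. With $p_j(t)=(1-e^{-r_j(T-t)})/r_j$, we have $G=1+\delta p_0$ and $G^Q\ge1+\delta p_1$. Since

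$$\frac{1+\delta p_j(t)}{1+\delta/r_j}=1-\frac\delta{r_j+\delta}\,e^{-r_j(T-t)},$$

it follows that

$$\frac1{1-\varepsilon}\le\Lambda:=\frac{1+\delta/r_0}{1+\delta/r_1}.$$

For the plan $c=\mathbf 1_{[0,\vartheta)}$ with $z=0$,

$$\rho(L_T)\le T\Big(1+\frac\delta{r_1}\Big)+\frac\delta{r_0r_1},\qquad \rho(C_T)\ge T\Big(1+\frac\delta{r_0}\Big)-\frac\delta{r_0^2}.$$

Theorem 4.1(i) gives $\lambda_*\ge\rho(C_T)/\rho(L_T)$. As $T\to\infty$, both $\lambda_*$ and $1/(1-\varepsilon)$ therefore tend to $\Lambda$, which can be any number in $(1,\infty)$.

**Example 4.3 (boundedness is needed in Remark 3).** We use an elementary instance of a phenomenon exhibited in [4]. Let $T=2$ and $S_0=1$. At each time $1-2^{-n}$, $n\ge1$, the stock doubles, falls to zero, or freezes forever. It moves again only if it doubled. Use its natural filtration.

Any transition probabilities $q_n,q_n,1-2q_n$ with $0<q_n<1/2$ define a measure $Q\in\mathcal M$, and

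$$\mathbb E^Q[S_1]=1-\prod_n2q_n.$$

Let $\mathbb P$ correspond to $q_n=1/4$, so that $S$ is a $\mathbb P$-martingale. Take $\pi=\alpha=1$. Put $\delta=1$ on $[0,1]$ and $\delta=1+r$ on $(1,2]$, where $r\ge0$ solves $\int_0^1e^{rv}dv=1+S_1$.

Then $\mathcal E=2+S_1$ has different expectations under different $Q$. Nevertheless $V=2+S$ and $K=0$, so $\mathcal A(x,z)=(x-3z)\mathcal B^*$ for $z\ge0$ and $x>3z$. Optimal net consumption is constant along lines $x-3z=\text{const}$. Thus, for unbounded $\mathcal E$, [15, Lemma 5.18] requires more than nonuniqueness of $\mathbb E^Q[\mathcal E]$. We do not use that lemma.

## 5. Proofs of main results

### 5.1. The proof of Theorem 4.1

Let $\mathcal D=\{f\in\mathbb L^0_+:\int f\le1\text{ a.s.}\}$. The first lemma records the factorization into a wealth process and a clock; compare [9].

**Lemma 5.1.**

(i) If $N\ge0$ is a càdlàg supermartingale under a probability $Q\sim\mathbb P$ and $N_0\le1$, then $\mathbb E^Q\int Nf\le1$ for all $f\in\mathcal D$.

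(ii) If $g\in\mathbb L^0_+$ and $\rho(\int g)<1$, then $g=Xf$ for some $X\in\mathcal X(1)$ and $f\in\mathcal D$.

(iii) If $\theta\in\mathbb L^0_+$ and $\rho(\int\theta g)\le\lambda\rho(\int g)$ for all $g\in\mathbb L^0_+$, then $\theta\le\lambda$.

*Proof.* (i) Let $\tau_u=\inf\{t:\int_0^tf>u\}\wedge T$. Then $\int Nf=\int_0^1N_{\tau_u}\mathbf 1_{\{\tau_u<T\}}\,du$, and optional sampling applies.

(ii) By (F2), there is $X^0\in\mathcal X(1)$ such that $W=X^0-\int_0^\cdot g$ is bounded below by a positive constant. Put

$$D=\exp\Big(-\int_0^\cdot g/W\Big),\qquad f=Dg/W,\qquad X=W/D.$$

Then $\int f=1-D_T$, $dX=D^{-1}dX^0$ and $Xf=g$.

(iii) Take $g=\mathbf 1_{\{\theta>\lambda+1/n\}}$ for each $n$. ∎

Consider the grid $t_j=jT/n$. For $s\in[t_j,t_{j+1})$ write $s^n=t_{j+1}$. A *rule* on this grid is a random index $\nu\in\{0,\dots,n-1,\infty\}$ with $\{\nu=j\}\in\mathcal F_{t_j}$. Set

$$f^\nu=\frac nT\,\mathbf 1_{[t_\nu,t_{\nu+1})}\in\mathcal D,\qquad \tau^\nu=t_{\nu+1},$$

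with $f^\nu=0$ and $\tau^\nu=T$ on $\{\nu=\infty\}$.

**Lemma 5.2.** Let $Q\sim\mathbb P$, and let the measurable processes $\gamma^n\ge0$ converge to $\gamma$ in $\overline{\mathbb P}$-measure. Suppose that $\mathbb E^Q\int\gamma^nf^\nu\le\lambda$ for every $n$ and every rule $\nu$ on the $n$th grid. Then $\mathbb E^Q\int\gamma f\le\lambda$ for all $f\in\mathcal D$.

*Proof.* Put $F=\int_0^\cdot f$. For $u\in[0,1)$, let $\nu_u=\min\{j\le n-1:F_{t_j}>u\}$, with $\min\varnothing=\infty$. The average $f^n=\int_0^1f^{\nu_u}du$ satisfies $\mathbb E^Q\int\gamma^nf^n\le\lambda$.

On $[t_j,t_{j+1})$ with $j\ge1$, this average equals $\frac nT(F_{t_j}-F_{t_{j-1}})$. So $f^n\to f$ a.e. by Lebesgue's differentiation theorem, and Fatou's lemma completes the proof. ∎

*Proof of Theorem 4.1(i).* By (3.8), $\mathcal B^*\subseteq\mathcal A$. Suppose that $\mathcal B(S',\pi')\subseteq\mathcal A$. Fix $X'\in\mathcal X'(1)$ and $Q\in\mathcal M$, and put $\chi=X'/\pi'$.

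By Lemma 5.1(i), each plan $\chi f^\nu$ lies in $\mathcal B(S',\pi')$, hence in $\mathcal A$. Lemma 3.2 at time $\tau^\nu$, together with (3.2), gives

$$\mathbb E^Q\int\gamma^nf^\nu\le1,\qquad \gamma^n_s=\chi_s\big(G_s+b_s(V_{s^n}-V_s)\big)\ge0.$$

Since $V$ is right-continuous, $\gamma^n\to\chi G$. As $Q$ is arbitrary, Lemma 5.2 shows that $\chi f\in\mathcal B^*$ for every $f\in\mathcal D$.

If $c\in\mathcal B(S',\pi')$ and $0<r<1$, then $rc$ has this form by Lemma 5.1(ii). Letting $r\uparrow1$ gives $c\in\mathcal B^*$. ∎

The next proposition is the central step for both the lower bound and the classification.

**Proposition 5.1.** Let $\mathbf m,\mathbf m'$ be models with $S'=S$. If $\mathcal A\subseteq\lambda\mathcal A'$ and $G\le G'$, then

$$G'^Q-G^Q\le(\lambda-1)G\qquad\text{for every }Q\in\mathcal M.$$

*Proof.* Put

$$J^Q=G'^Q+b\kappa^Q=G'-b'\kappa'^Q+b\kappa^Q\ge0.$$

The assertion is that $J^Q\le\lambda G$.

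*Step 1.* We show that

$$\mathbb E^Q\int J^Qc\le\lambda\qquad\text{for all }c\in\mathcal B^*,\ Q\in\mathcal M. \tag{5.1}$$

By monotone convergence, we may assume that $(b+b'+G')c$ is bounded and that $c$ vanishes near $T$. Fix $t<T$ such that $c$ vanishes after $t$. Let $\xi=\int_0^tB\,dK$ be the refund earned in the first model. For $0<h<T-t$, spend it by setting

$$c^h=c+\frac\xi{hG'}\,\mathbf 1_{(t,t+h]}.$$

Since $c\in\mathcal B^*$, some $X\in\mathcal X(1)$ dominates $C$. Since $G\le G'$, the added term increases $C$ by at most $\xi$. Thus $c^h$ satisfies (3.5) with $M=X$, and so $c^h\in\mathcal A\subseteq\mathcal A'(\lambda,0)$.

Lemma 3.2 in the second model gives $\rho(L'_{t+h}(c^h))\le\lambda$. By (3.2),

$$L'_{t+h}(c^h)=L'_{t+h}(c)+\frac\xi h\int_t^{t+h}\Big(1+\frac{b'_s}{G'_s}\,(V'_{t+h}-V'_s)\Big)ds.$$

By right-continuity and Lemma 3.1(iii), this tends a.s. to $L'_t(c)+\xi$ as $h\downarrow0$. Fatou's lemma gives $\rho(L'_t(c)+\xi)\le\lambda$. Lemma 3.3 in the second model now yields

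$$\mathbb E^Q\Big[C'_t+\int_0^tB\,dK\Big]\le\lambda+\mathbb E^Q\int_0^tB'\,dK'.$$

All terms stay bounded as $t\uparrow T$. Applying (3.7) in both models gives (5.1).

*Step 2.* In (5.1), the same measure defines $J^Q$ and takes the expectation. We separate these two roles. Fix $Q,R\in\mathcal M$ and $X\in\mathcal X(1)$, and write $Q_\tau=Q\otimes_\tau R$. For $s<t<T$,

$$\kappa^{Q_t}_s=\mathbb E^Q\big[K_t-K_s+\kappa^R_t\,\big|\,\mathcal F_s\big].$$

As $t\downarrow s$, the variable in brackets tends a.s. to $\kappa^R_s$, and it lies between $0$ and $K_T+V_t$. Moreover, $V_t\to V_s$ in $L^1(Q)$ by Scheffé's lemma, because $\mathbb E^Q[V_t]\le\mathbb E^Q[V_s]$. Hence $\kappa^{Q_t}_s\to\kappa^R_s$ in $L^1(Q)$. The same holds for $\kappa'$. Consequently,

$$\gamma^n_s:=\frac{X_sJ_s^{Q_{s^n}}}{G_s}\ \longrightarrow\ \frac{X_sJ^R_s}{G_s}$$

in probability for each $s<T$, and hence in $\overline{\mathbb P}$-measure.

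Let $\nu$ be a rule on the $n$th grid and let $\tau=\tau^\nu$. The densities of $Q_\tau$ and $Q_{t_{j+1}}$ agree on $\{\nu=j\}\in\mathcal F_{t_j}$. On that event, $J^{Q_\tau}_s=J^{Q_{t_{j+1}}}_s$ for $s\ge t_j$. Also $Q_\tau=Q$ on $\mathcal F_\tau$. Therefore

$$\mathbb E^Q\int\gamma^nf^\nu=\mathbb E^{Q_\tau}\int J^{Q_\tau}\,\frac{Xf^\nu}G\le\lambda,$$

where we applied (5.1) to $Xf^\nu/G\in\mathcal B^*$.

Lemma 5.2 gives $\mathbb E^Q\int(J^R/G)Xf\le\lambda$ for all $f\in\mathcal D$. Since $Q$ and $X$ are arbitrary, parts (ii) and (iii) of Lemma 5.1 give $J^R\le\lambda G$. ∎

*Proof of Theorem 4.1(ii).* If $\varepsilon<1$, then $G\le G^Q/(1-\varepsilon)$ for every $Q$. Proposition 3.2 gives $\mathcal A\subseteq(1-\varepsilon)^{-1}\mathcal B^*$, which proves the upper bound.

For the lower bound, let $\mathcal B\subseteq\mathcal A\subseteq\lambda\mathcal B$ with $\mathcal B$ habit-free. By (i), $\mathcal A\subseteq\lambda\mathcal B^*$. Consider $\mathbf m'=(S,G,G,0)$. It satisfies Assumption 2.1, because $\int G<\infty$ a.s. and $\mathcal E'=1-e^{-\int G}\le1$. In this model $\mathcal A'=\mathcal B^*$ and $G'=G'^Q=G$. Proposition 5.1 gives $G-G^Q\le(\lambda-1)G$ for all $Q$, that is, $\lambda\ge1+\varepsilon$. ∎

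### 5.2. The proof of Theorem 4.2

(i) By Theorem 4.1(i), $\mathcal A=\mathcal A'$ implies $\mathcal B(S,G)=\mathcal B(S',G')$. By homogeneity, $\rho(\int Gg)=\rho'(\int G'g)$ for all $g\in\mathbb L^0_+$. Replacing $g$ by $\pi'g/G'$ gives

$$\rho'\Big(\int\pi'g\Big)=\rho\Big(\int\frac{\pi'G}{G'}\,g\Big).$$

This proves the first assertion. The choice $g=w'$ verifies Assumption 2.1 for the new model. The choice $g=c+Z'$ shows that its financeable plans are unchanged.

(ii) We have $\mathcal B(S,G')\subseteq\mathcal A'\subseteq\mathcal A$, so $\mathcal B(S,G')\subseteq\mathcal B(S,G)$ by Theorem 4.1(i). Lemma 5.1(iii) gives $G\le G'$. Proposition 5.1 then gives $G'^Q-G^Q\le(\lambda-1)G$.

For the other direction, consider $\mathbf m''=(S,\lambda\pi,\alpha,\delta)$. Its prices are $\lambda G$ and $\lambda G^Q$, and $\mathcal A''=\lambda^{-1}\mathcal A$. Thus $\mathcal A''\subseteq\mathcal A'\subseteq\lambda\mathcal A''$. The preceding argument, applied to $(\mathbf m',\mathbf m'')$, gives $G'\le\lambda G$ and $\lambda G^Q-G'^Q\le(\lambda-1)G'$. Hence

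$$G^Q-G'^Q\le G^Q-\lambda^{-1}G'^Q\le(\lambda-1)G.$$

(iii) Necessity is (ii) with $\lambda=1$, and sufficiency is Proposition 3.2. The bounded case follows from Lemma 3.1(ii). ∎

### 5.3. The proof of Theorem 4.3

(i) Suppose that $\mathcal A=\mathcal A'$. By Theorem 4.2, $G=G'$ and

$$b\kappa^Q=b'\kappa'^Q\qquad\text{for every }Q\in\mathcal M. \tag{5.2}$$

The left side is positive a.e., so $b'>0$ and $\kappa'^Q>0$ a.e. Both $\kappa^Q$ and $\kappa'^Q$ are nonnegative càdlàg supermartingales, and hence are absorbed at zero. Their paths are therefore strictly positive on $[0,T)$.

The right-continuous process $k_t=\kappa^Q_t/\kappa'^Q_t$ equals $b'/b$ a.e. It is thus independent of $Q$, up to indistinguishability. We claim that it is constant.

Fix $t<T$, $A\in\mathcal F_t$ and $Q,R\in\mathcal M$. Let $\widetilde Q=Q\otimes_\tau R$, where $\tau=t$ on $A$ and $\tau=T$ otherwise. Then

$$\kappa^{\widetilde Q}_0-\kappa^Q_0=\mathbb E^Q\big[\mathbf 1_A(\kappa^R_t-\kappa^Q_t)\big],$$

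and the same identity holds for $\kappa'$. Subtract $k_0$ times the second identity from the first. Since $A$ is arbitrary,

$$(k_t-k_0)\big(\kappa'^R_t-\kappa'^Q_t\big)=0\quad\text{a.s., for every }R\in\mathcal M.$$

On $\{k_t\ne k_0\}$ this gives $\kappa'^Q_t=\operatorname{ess\,inf}_R\kappa'^R_t=0$ by Lemma 3.1(i). So that event is null, and $k$ is a positive constant.

Now $b'=kb$ and $\kappa^Q=k\kappa'^Q$. The second identity reads

$$K_t-kK'_t=\mathbb E^Q[K_{T-}-kK'_{T-}\,|\,\mathcal F_t],\qquad t<T. \tag{5.3}$$

Hence $V-kV'$ is a local martingale on $[0,T)$.

Conversely, assume the stated conditions. Then $K-kK'$ is a local martingale on $[0,T)$, dominated by the $Q$-integrable variable $K_T+kK'_T$. So (5.3) holds, and with it (5.2). Thus $G^Q=G'^Q$ for all $Q$, and $\mathcal A=\mathcal A'$. The formula for $\mathcal A(x,z)$ follows from Proposition 3.2 and $\kappa^Q_0=k\kappa'^Q_0$.

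(ii) Let the models be isomorphic, with $\pi'=\pi$. From $G=G'$ and $b'=kb>0$ we get $P=kP'$. Therefore

$$V-kV'=\int_0^\cdot\pi(w-kw')\quad\text{on }[0,T).$$

This is a continuous local martingale of finite variation, so it vanishes. Hence $w=kw'$, and $k=1$ because $w_0=w'_0=1$. Now $b=b'$ gives $\delta=\delta'$, and $w=w'$ gives $\alpha=\alpha'$. The converse is immediate. ∎

### 5.4. The proof of Theorem 4.4

We first recall the logarithmic problem in a habit-free set $\mathcal B(S',\pi')$. Let $\widehat X$ be given by (F3) for $S'$. Parts (i) and (ii) of Lemma 5.1 show that

$$\langle c,\pi'/\widehat X\rangle\le1\qquad\text{for all }c\in\mathcal B(S',\pi'). \tag{5.4}$$

The $\phi_i$-optimal plan of this set is therefore $\phi_i\widehat X/\pi'$. This proves (d)⇒(e). Clearly (b) implies (c), (d) and (f).

**(a)⇒(b).** Either $\sigma=0$, or $B$ vanishes on $[0,\sigma]$. Under (a), the refund in (3.5) is therefore zero. For $c\in\mathcal A(x,z)$ we get $0\le C\le M$, and hence $\rho(C_T)\le x-zV_0$. The reverse inclusion is (3.8).

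**(c)⇒(a).** Suppose that a change of units maps $\mathcal A(x,z)$ onto $\mathcal B(S',\pi')$ and that (a) fails. By right-continuity there are $0<s<t<T$ with $\mathbb P(\sigma<s,\ K_t>K_s)>0$.

The plan $\widehat X\mathbf 1_{[0,s]}/(s\pi')$ attains equality in (5.4), so it is maximal in $\mathcal B(S',\pi')$ for the pointwise order. Its preimage $c$ is maximal in $\mathcal A(x,z)$. It is strictly positive on $[0,s]$ and zero afterwards, so $B_s>0$ on $\{\sigma<s\}$.

Take the process $M$ of Proposition 3.1 for $c$ and stop it at $s$. The same proposition then shows that

$$c+\frac{B_s(K_t-K_s)}{(T-t)\,G}\,\mathbf 1_{(t,T)}\in\mathcal A(x,z).$$

This contradicts maximality.

**(e)⇒(a).** Put $\Gamma=\phi_1/c^1=\phi_2/c^2$ and $\Phi_i(t)=\int_t^T\phi_i$. For $i=1,2$, let $B^i,L^i$ be the processes associated with $c^i$. Choose $X^i\in\mathcal X(x)$ with $X^i_T\ge L^i_T$, and set

$$W^i=X^i-\int_0^\cdot\pi(c^i+wB^i).$$

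We will combine the two investors' portfolios into one that tracks $V$.

*Step 1: approximation by martingale measures.* By (3.3), $\mathcal A(x,z)$ is the polar of

$$\mathcal G=\{y_Q\Gamma^Q:Q\in\mathcal M\},\qquad y_Q=(x-zP^Q_0)^{-1}.$$

The set $\mathcal G$ is convex, because $\Gamma^Q$ and $x-zP^Q_0>0$ are affine in $Q$. By (4.1), $\Gamma$ lies in its bipolar. By the bipolar theorem [2], the bipolar is the closure in measure of the solid hull of $\mathcal G$. So there are $Q_n\in\mathcal M$ such that $\Gamma^n=y_{Q_n}\Gamma^{Q_n}$ satisfies $\liminf_n\Gamma^n\ge\Gamma$.

Since $\langle c^i,\Gamma^n\rangle\le1$, dominated convergence gives

$$\mathbb E\int|c^i\Gamma^n-\phi_i|\le2\,\mathbb E\int(\phi_i-c^i\Gamma^n)^+\longrightarrow0. \tag{5.5}$$

Write $Y^n=y_{Q_n}Y^{Q_n}$ and $P^n=P^{Q_n}$. By (3.3) and Bayes' rule, for $t<T$,

$$Y^n_t(W^i_t-P^n_tB^i_t)-\mathbb E\Big[\int_t^Tc^i\Gamma^n\,\Big|\,\mathcal F_t\Big]=Y^n_t\big(X^i_t-\mathbb E^{Q_n}[L^i_T|\mathcal F_t]\big).$$

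The right side is nonnegative. Its mean is at most $1-\langle c^i,\Gamma^n\rangle$, which tends to zero. Together with (5.5), this shows that $Y^n(W^i-P^nB^i)\to\Phi_i$ in $L^1(\overline{\mathbb P})$.

Put $a^i=W^i/\Phi_i$ and $\ell^i=B^i/\Phi_i$ on $[0,T)$. Along a subsequence, $\overline{\mathbb P}$-a.e.,

$$Y^n(a^i-P^n\ell^i)\to1\quad(i=1,2),\qquad Y^n(\pi+bP^n)\to\Gamma. \tag{5.6}$$

*Step 2: the two investors have different normalized habits.* Since $\phi_1/\phi_2$ is strictly decreasing,

$$\frac{\phi_1(s)}{\Phi_1(t)}>\frac{\phi_2(s)}{\Phi_2(t)},\qquad s\le t<T.$$

Integrating over $s\in[0,t]$ gives $1/\Phi_1(t)>1/\Phi_2(t)$ for $0<t<T$. Hence

$$\Delta_t:=\ell^1_t-\ell^2_t=z\Big(\frac1{\Phi_1(t)}-\frac1{\Phi_2(t)}\Big)+\int_0^t\frac{b_s}{\Gamma_s}\Big(\frac{\phi_1(s)}{\Phi_1(t)}-\frac{\phi_2(s)}{\Phi_2(t)}\Big)ds$$

is strictly positive on $(\sigma,T)$. On this interval define

$$q=\frac{a^1-a^2}\Delta,\qquad N=a^1-q\ell^1=a^2-q\ell^2.$$

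The first two limits in (5.6) read $Y^n(N+(q-P^n)\ell^i)\to1$. Subtracting them gives $Y^n(q-P^n)\to0$, and then $Y^nN\to1$. Thus $N>0$ and $P^n\to q$. With the last limit in (5.6), we obtain

$$0\le q\le P,\qquad N=\frac{\pi+bq}\Gamma\qquad\text{a.e. on }(\sigma,T). \tag{5.7}$$

By right-continuity, the bounds on $q$ hold a.s. on the whole interval.

*Step 3: the tracking portfolio.* With $\eta_i=\phi_i/\Phi_i$, we have

$$da^i=\frac{dX^i}{\Phi_i}+\Big(\eta_ia^i-\frac{\eta_i\pi}\Gamma-\pi w\ell^i\Big)dt,\qquad d\ell^i=\eta_i\Big(\ell^i+\frac b\Gamma\Big)dt.$$

By (5.7), on $(\sigma,T)$,

$$da^i-q\,d\ell^i=\frac{dX^i}{\Phi_i}-\pi w\ell^i\,dt.$$

Subtract these two equations. Since $a^1-a^2=q\Delta$ and $\Delta$ is continuous of finite variation,

$$dq+\pi w\,dt=\frac1\Delta\Big(\frac{dX^1}{\Phi_1}-\frac{dX^2}{\Phi_2}\Big). \tag{5.8}$$

Fix a rational $s\in(0,T)$, put $A=\{\sigma<s\}$, and define

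$$M_t=\mathbf 1_A\Big(q_t+\int_0^t\pi w\Big),\qquad s\le t<T.$$

By (5.8), $M$ is a local martingale under every $Q\in\mathcal M$. By (5.7),

$$\mathbf 1_A\int_0^t\pi w\le M_t\le\mathbf 1_AV_t.$$

So $M$ is a supermartingale, and letting $t\uparrow T$ gives $M_s\ge\mathbf 1_A\mathbb E^Q[\mathcal E|\mathcal F_s]$ for every $Q$. Hence $M_s=\mathbf 1_AV_s$.

Applying this at all later rational times shows that $M=\mathbf 1_AV$ on $[s,T)$. Then $\mathbf 1_A(K-K_s)$ is a nonnegative local martingale starting from zero, so it vanishes. Since $s$ is arbitrary and $K$ is right-continuous, (a) follows.

**(f)⇒(e).** Finiteness of the values makes each $\log c^i$ integrable. Put

$$D_i=u_i-\int\phi_i\log\phi_i=\mathbb E\int\phi_i\log(c^i/\phi_i),\qquad i=0,1,2.$$

In a habit-free set, the ratio $c^i/\phi_i=\widehat X/\pi'$ does not depend on $i$. Thus (f) implies $2D_0=D_1+D_2$.

In $\mathcal A(x,z)$, put $\Gamma^0=\phi_0/c^0$. Using $-\log v\ge1-v$ and (4.1),

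$$2D_0-D_1-D_2=-\sum_{i=1}^2\mathbb E\int\phi_i\log\frac{c^i\Gamma^0}{\phi_i}\ \ge\ \sum_{i=1}^2\big(1-\langle c^i,\Gamma^0\rangle\big)\ \ge\ 0.$$

Equality forces $c^i\Gamma^0=\phi_i$ for $i=1,2$, which gives (e). ∎
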